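# BEYOND LOCAL DESCENT: DEPTH-OPTIMAL NOISE COVARIANCE DESIGN FOR NONLINEAR LOOPED MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise injected while training a looped model shapes the task loss that the model later descends. The existing theory of this effect treats linearized dynamics, constant covariances and quadratic losses, and it maximizes an instantaneous descent bound. We keep its continuous-time, fixed-volume model of head adaptation and solve the design problem for nonlinear dynamics and for the loss reached at each depth. For bounded recurrent blocks, we prove that every fixed-volume Lyapunov function is exactly the adapted loss of a state-dependent covariance, at every average noise budget. Consequently, on any compact part of the basin of attraction, one covariance field removes overthinking and is optimal within a factor $1+\eta$ at all depths simultaneously. A second construction uses uniformly small noise and needs only a linearly stable fixed point. The optimal loss decays at a rate set by the mean eigenvalue of the residual Jacobian, whereas the previous optimum is limited by the slowest eigenvalue. For linear dynamics we give an exactly optimal design in closed form. Its advantage in depth over the previous optimum is unbounded, already in dimension two.

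## 1 INTRODUCTION

A looped model spends test-time computation by applying one block many times (Dehghani et al., 2019). Recent models are trained so that the latent state approaches an attractor, often with noise added to the recurrence (Huang et al., 2026; Baek et al., 2026). The value of further iterations then depends on how the task loss is arranged around the attractor.

The paper introducing Noise Designed Looped Models (NDLM; Anonymous, 2027) turns this dependence into a bi-level problem. The task head adapts to the stationary law of the noisy recurrence under a fixed-volume constraint. The covariance is then chosen to maximize a descent coefficient of the adapted loss. The main theorem of that paper identifies the best constant covariance for linearized dynamics that contract in the Euclidean norm. It does not cover states far from the fixed point, and its objective is only a proxy for depth. Two questions remain:

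- *Which task landscapes can noise induce when the recurrence is nonlinear?*
- *What is the smallest loss attainable at a given depth, and can one design attain it at every depth?*

We answer both by allowing the covariance to depend on the state. We prescribe the level sets of the stationary density and solve the stationary Fokker–Planck equation for the covariance. The main difficulty is to keep the solution positive definite while the drift stays fixed. Once this is done, the bi-level problem becomes a question about volumes of reachable sets.

We prove the following results.

- **Realization.** Every fixed-volume loss that decreases strictly along the recurrence is induced exactly by some covariance field, at every average budget. This holds for bounded blocks and for stable linear dynamics. For general dynamics, uniformly small noise induces the loss outside an arbitrarily small shell around the fixed point (Theorem 1).
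- **Optimal depth.** We determine the optimal loss at each depth and approach it at all depths with one design. We also attain the NDLM descent coefficient without linearization or Euclidean contraction, together with near-optimal loss up to any prescribed depth (Theorem 2).
- **Separation.** In the linear setting of NDLM, an explicit design is exactly optimal at every depth. It reduces the depth needed for high accuracy by the ratio of the mean contraction rate to the slowest one (Theorem 3).

### 1.1 Related Work

**Stochastic looped models.** EqR injects isotropic noise (Huang et al., 2026), and GRAM learns stochastic latent transitions (Baek et al., 2026). Vastola & Rajan (2026) study how noise selects readout directions in linear recurrent networks. Inui et al. (2026) predict from an invariant measure of the latent dynamics. The closest work is Anonymous (2027), from which we take the bi-level formulation and the fixed-volume normalization.

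**Design of diffusions.** Hwang et al. (1993) and Lelièvre et al. (2013) fix a Gaussian law and modify the drift to raise the convergence rate from the smallest eigenvalue to the mean eigenvalue. The same mean appears here, although we fix the drift and vary the law. Huang et al. (2018) use multiplicative noise to concentrate stationary measures on attractors as the noise vanishes. Covariances with a prescribed invariant density are known in dimension one (see Kusuoka & Tudor, 2012) and, through positive Stein kernels, for the drift $-z$ (Fathi, 2019). We need exact level sets at positive noise, for nonlinear drifts in any dimension.

**Tools.** We use the symmetric–antisymmetric form of the stationarity equation (Ma et al., 2015) and the linear-gradient form of a system with a Lyapunov function (McLachlan et al., 1998; Bárta et al., 2012). Our identity for ellipsoidal densities is a variant of the elliptical Stein identity (see Landsman et al., 2015). Solving divergence equations by integration along rays goes back to Bogovskii (1979), with symmetric and conic versions in Isett & Oh (2016) and Mao & Tao (2022). We prove the weighted and positive semidefinite versions that we need.

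## 2 PRELIMINARIES

**Recurrent dynamics.** Fix the input $x$, place the fixed point at the origin of $\mathbb R^d$, and write $b(z)=F_\theta(z;x)-z$. As in NDLM, depth is a continuous variable. Inference follows the flow $\varphi_t$ of $\dot z=b(z)$, and training follows

$$dZ_t=b(Z_t)\,dt+\Sigma(Z_t)^{1/2}\,dW_t. \tag{1}$$

We write $\dot U=\langle\nabla U,b\rangle$, and $B_r$ is the open ball of radius $r$ about $0$. A matrix is Hurwitz if its eigenvalues have negative real parts. The next assumption holds throughout.

**Assumption 1 (Stable fixed point).** *The field $b$ is smooth, $b(0)=0$, and $J=Db(0)$ is Hurwitz.*

The slowest and mean contraction rates are

$$a=-\max\operatorname{Re}\operatorname{spec}J,\qquad \bar a=-\tfrac1d\operatorname{Tr}J\ \ge a.$$

**The local design problem.** NDLM takes $b(z)=Jz$ with $J+J^\top\prec0$, a constant $\Sigma$ of trace $\tau$, and excess losses $\frac12z^\top Hz$ with $\log\det H=\rho$. It maximizes $\lambda_{\min}(-J^\top H-HJ)$ for the adapted $H$. Let $M\succ0$ solve $J^\top M+MJ=-I$. Theorem 2 of Anonymous (2027) and its proof give the optimizer and the optimal value:

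$$\Sigma^\star=\frac{\tau M^{-2}}{\operatorname{Tr}M^{-2}},\qquad \kappa^\star=\Big(\frac{e^\rho}{\det M}\Big)^{1/d}. \tag{2}$$

**Fixed-volume heads.** The constraint $\log\det H=\rho$ says that the sublevel set of height $s$ has volume

$$v(s)=\operatorname{vol}(B_1)\,e^{-\rho/2}(2s)^{d/2}.$$

This form of the constraint needs no Taylor expansion. We identify a head with its excess loss. Let $\mathcal H$ be the class of Borel functions $L:\mathbb R^d\to[0,\infty]$ with $\operatorname{vol}\{L\le s\}\le v(s)$ for all $s\ge0$.

**Aligned heads.** Let $D$ be a bounded open neighborhood of $0$ with smooth boundary. A *Lyapunov function on $D$* is a continuous $U:\bar D\to[0,m]$, smooth on $\bar D\setminus\{0\}$, such that

$$U^{-1}(0)=\{0\},\qquad U^{-1}(m)=\partial D,\qquad \dot U<0\ \text{ on }\bar D\setminus\{0\}.$$

Trajectories in $\bar D$ then stay there and converge to $0$, so $D$ is connected. Every $z\in\bar D\setminus\{0\}$ is reached from $\partial D$ after a unique time $\sigma(z)\ge0$, which is smooth by transversality.

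We call $U$ *regular* if it is also smooth at $0$ and $\dot U\le-c|z|^2$ for some $c>0$. In that case $H=\nabla^2U(0)$ satisfies $J^\top H+HJ\prec0$ and $H\succ0$, so $U\asymp|z|^2$. For example, $Q(z)=\frac12z^\top Mz$ is regular on its small sublevel sets, since $-2\dot Q=|z|^2+O(|z|^3)$.

The *rearrangement* of $U$ is

$$U^\sharp(z)=v^{-1}\big(\operatorname{vol}\{U\le U(z)\}\big).$$

By the coarea formula, $u\mapsto\operatorname{vol}\{U\le u\}$ is smooth with positive derivative on $(0,m]$. Hence $U^\sharp$ is a Lyapunov function with the same level sets as $U$. An *aligned head* is a Lyapunov function $L$ with $L=L^\sharp$. Extended by $+\infty$, it belongs to $\mathcal H$. It exhibits no overthinking: its loss decreases strictly along every nonconstant trajectory in $\bar D$.

**Designs.** A *design* is a smooth field $\Sigma\succ0$ on a connected open set $\Omega\ni0$ with the following property. From every initial state in $\Omega$, the solution of (1) stays in $\Omega$ for all time, and its law converges in total variation to one density $\pi$. The *average budget* is $\mathbb E_\pi\operatorname{Tr}\Sigma$, and the *peak budget* is $\sup_\Omega\operatorname{Tr}\Sigma$. For constant $\Sigma$, both equal the NDLM budget.

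## 3 MAIN RESULTS

Section 3.1 gives limits that hold regardless of the noise. Section 3.2 shows that covariance design reaches them. Section 3.3 gives explicit formulas for linear dynamics and compares them with (2).

### 3.1 Limits imposed by the recurrent dynamics

Let $K$ be the set of initial states. It may be any compact neighborhood of $0$ in the basin of attraction. Its forward orbit $K^+=\bigcup_{s\ge0}\varphi_s(K)$ is compact. Define

$$\mathcal E_t(L)=\sup_{z\in K,\ s\ge t}L(\varphi_s z),\qquad \mathcal E_t^\star=v^{-1}\big(\operatorname{vol}\varphi_t(K^+)\big).$$

Thus $\mathcal E_t(L)$ is the loss guaranteed from depth $t$ onward. For an aligned head with $K\subset\bar D$, it is the worst loss at depth $t$. We also set

$$\kappa(L)=\liminf_{z\to0}\frac{-2\dot L(z)}{|z|^2}.$$

For a quadratic head, $\kappa(L)$ is the NDLM objective.

**Proposition 1 (Volume limits).** *Every $L\in\mathcal H$ satisfies $\mathcal E_t(L)\ge\mathcal E_t^\star$ for all $t\ge0$, and $\mathcal E_t^\star\asymp e^{-2\bar at}$. Every aligned head satisfies $\kappa(L)\le\kappa^\star$.*

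The first bound holds because one sublevel set must contain all states reachable after depth $t$. The proof is in Appendix A.

### 3.2 Noise covariance as global landscape design

**Inner problem: adaptation without linearization.** Given the stationary density $\pi$, the head solves

$$\min_{L\in\mathcal H}\ \mathbb E_\pi L. \tag{3}$$

We say that $\pi$, or a design with stationary density $\pi$, *induces* $L$ on $D$ if (3) has a minimizer and every minimizer equals $L$ almost everywhere on $D$. We always evaluate the continuous representative $L$.

**Lemma 1 (Adapted head).** *Let $\pi$ be a probability density with finite second moment, and let $L$ be an aligned head on $D$. Suppose that $\pi$ is a positive, strictly decreasing function of $L$ on $D$, and that $\pi(z)>\pi(z')$ whenever $z\in D$ and $z'\notin D$. Then $\pi$ induces $L$ on $D$. The same holds for $D=\mathbb R^d$ and any continuous $L\ge0$ with $\operatorname{vol}\{L\le s\}=v(s)$ for all $s\ge0$.*

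For $\pi=\mathcal N(0,P_\infty)$, the lemma gives the quadratic head with $H\propto P_\infty^{-1}$ and $\log\det H=\rho$. This is the head in Theorem 1 of Anonymous (2027). So (3) agrees with the NDLM inner problem on every instance considered there.

Our exact result uses one further condition.

**Assumption 2 (Stability at infinity).** *There is a Hurwitz matrix $J_\infty$ with $b(z)=J_\infty z+o(|z|)$ as $|z|\to\infty$.*

It holds with $J_\infty=-I$ whenever $F_\theta$ is bounded, for instance when the block ends in a normalization layer. It also holds for $b(z)=Jz$. It allows other attractors.

**Theorem 1 (Realization of aligned heads).** *Let $L$ be an aligned head on $D$, and let $\tau>0$.*

*(a) Under Assumption 2, a design with average budget exactly $\tau$ induces $L$ on $D$.*

*(b) Under Assumption 1 alone, for every $\delta>0$, a design on $\Omega=D$ with peak budget at most $\tau$ induces an aligned head $L'$ on $D$. This head equals $L$ on $\{L\ge\delta\}$ and on a neighborhood of $0$.*

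By part (a), choosing the noise is as powerful as choosing an aligned head directly, whatever the outer objective. The exceptional shell in part (b) cannot be removed in general (Section 4). The proof is in Appendix B.

**Outer problem: all depths at once.** The reachable sets $\varphi_t(K^+)$ are nested. A single head can therefore have close approximations to all of them as sublevel sets.

**Theorem 2 (Depth-optimal covariance design).** *Fix $K$ as above and $\tau,\eta,T>0$. In each of the following cases, there is a design that induces an aligned head $L$ on a domain $D$ with $K\subset\bar D$ and*

$$\mathcal E_t^\star\le\mathcal E_t(L)\le(1+\eta)\,\mathcal E_t^\star. \tag{4}$$

*(a) Under Assumption 2, the average budget is $\tau$ and (4) holds for every $t\ge0$.*

*(b) Under Assumption 1 alone, the peak budget is at most $\tau$, and (4) holds for every $t\le T$ and every sufficiently large $t$.*

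*(c) With the assumptions and budget of either (a) or (b), inequality (4) holds for every $t\le T$, and $\kappa(L)=\kappa^\star$.*

*If $K$ is the closure of the domain of a Lyapunov function, one may take $\eta=0$.*

In (a) and (b), the depth needed to guarantee loss $\varepsilon$ is

$$\frac{\log(1/\varepsilon)}{2\bar a}+O(1)\qquad(\varepsilon\to0). \tag{5}$$

By Proposition 1, no head in $\mathcal H$ does better. Part (c) recovers the optimal value in (2) for the nonlinear diffusion at positive noise, without the condition $J+J^\top\prec0$. It adds strict descent throughout $K$ and near-optimal loss up to depth $T$. The proof is in Appendix C.

### 3.3 Explicit designs for linear dynamics

Let $b(z)=Jz$. Choose $P\succ0$ with $\Sigma_0=-(JP+PJ^\top)\succ0$, and let $K=\{z^\top P^{-1}z\le1\}$. Under the NDLM assumption one may take $P=I$. For $s\in\mathbb R$, put

$$P_s=e^{sJ}Pe^{sJ^\top},\qquad \Sigma_s=e^{sJ}\Sigma_0e^{sJ^\top},\qquad q_s(z)=z^\top P_s^{-1}z.$$

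**Theorem 3 (Closed form and separation).** *Let $\tau>0$.*

*(a) For some $\mu\in\mathbb R$, the field*

$$\Sigma(z)=\frac{\int_{\mathbb R}(1-q_s(z))_+\,\Sigma_s\,e^{-(s-\mu)^2}ds}{2\int_{\mathbb R}\mathbf 1\{q_s(z)<1\}\,e^{-(s-\mu)^2}ds} \tag{6}$$

*is a design on $\mathbb R^d$ with average budget $\tau$. Its induced head satisfies*

$$L(e^{tJ}z)=e^{-2\bar at}L(z),\qquad \mathcal E_t(L)=\mathcal E_t^\star\qquad(z\in\mathbb R^d,\ t\ge0).$$

*(b) Let $L$ be induced by a constant covariance with nonsingular stationary covariance, such as $\Sigma^\star$. Then $\mathcal E_t(L)\ge c\,e^{-2at}$ for some $c>0$ and all $t\ge0$. At a given depth $t$, the equality $\mathcal E_t(L)=\mathcal E_t^\star$ holds if and only if the covariance is a positive multiple of $\Sigma_t$.*

Any fixed constant covariance thus needs depth at least $\log(1/\varepsilon)/(2a)-O(1)$. This exceeds (5) by the asymptotic factor $\bar a/a$, which can be arbitrarily large for every $d\ge2$. Part (b) also solves the depth problem within the original class of constant covariances and quadratic heads. For one prescribed depth $t$, the unique optimum is $\tau\Sigma_t/\operatorname{Tr}\Sigma_t$. The proof is in Appendix D.

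## 4 EXAMPLES

**Comparison with the local optimum.** Let $b(z)=Jz$ with $J=-\operatorname{diag}(a_1,\dots,a_d)$. Take $K=\bar B_1$ and $\rho=0$, and let $g$ be the geometric mean of the $a_i$. The covariance $\Sigma^\star$ induces $H=\operatorname{diag}(g/a_i)$, and isotropic noise induces $H=\operatorname{diag}(a_i/g)$. In both cases $\mathcal E_t=\frac12\max_iH_{ii}e^{-2a_it}$.

Table 1: Guaranteed loss, and the depth needed for loss $5\cdot10^{-4}$ when $(a_1,a_2)=(0.01,1)$. The depths are computed from the formulas.

| Design | $\mathcal E_t$ | Depth |
|---|---|---|
| NDLM optimum $\Sigma^\star$ | $\frac{g}{2a}e^{-2at}$ | 460.5 |
| Isotropic | $\frac{a}{2g}e^{-2at}$ for $t\ge\frac1{2a}$ | 230.3 |
| Design (6) | $\frac12e^{-2\bar at}$ | 6.8 |

Within the fixed-volume model, maximizing the descent coefficient can thus cost more depth than isotropic noise. It obtains faster descent in a slow direction by assigning that direction a larger loss.

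**The shell in Theorem 1(b).** Take $d=1$, $b(z)=-z+z^2$, $D=(-\frac12,\frac12)$ and the aligned head $L=\frac12e^\rho z^2$. Suppose a design on $D$ induced $L$. By the proof of Lemma 1, each centered interval would have the largest $\pi$-mass among sets of its length, so $\pi$ would be even. Then $\mathbb E_\pi b=\mathbb E_\pi z^2>0$. However, $Z_t-\int_0^tb(Z_s)\,ds$ is a local martingale that is bounded on finite time intervals, so stationarity forces $\mathbb E_\pi b=0$.

## 5 CONCLUSION

In the fixed-volume model, the best loss at each depth is determined by the volume of the reachable set. State-dependent noise approaches this limit for nonlinear dynamics and attains it in closed form for linear dynamics.

Like the theorem they extend, these results concern continuous time, a fixed input and exact adaptation to a stationary law. We do not bound mixing times or sample sizes, and we report no experiments on trained networks. The heads that are optimal at all depths need not be smooth at the fixed point. In Theorems 1(a), 2(a) and 3(a), the peak budget can be far larger than the average, and it can be infinite in the last case. Learning these covariance fields efficiently in a discrete recurrence remains open.

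## A AUXILIARY RESULTS

The letters $c,C$ denote positive constants that may change from line to line. The divergence of a matrix field is taken row by row, and $\operatorname{sym}G=(G+G^\top)/2$.

### A.1 Proof of Proposition 1

The set $\{L\le\mathcal E_t(L)\}$ contains $\varphi_t(K^+)$. Hence $v(\mathcal E_t(L))\ge\operatorname{vol}\varphi_t(K^+)$, which is the first claim.

On a compact subset of the basin, trajectories converge exponentially and uniformly. So $\int_0^\infty|\operatorname{div}b(\varphi_sz)-\operatorname{Tr}J|\,ds$ is bounded there. Liouville's formula gives, on that set,

$$c\,e^{t\operatorname{Tr}J}\le\det D\varphi_t(z)\le C\,e^{t\operatorname{Tr}J}\qquad(t\ge0). \tag{7}$$

Since $v^{-1}(u)$ is proportional to $u^{2/d}$, we obtain $\mathcal E_t^\star\asymp e^{-2\bar at}$.

Now let $L$ be aligned and $0<k<\kappa(L)$. On a small sublevel set of $Q$, the function $L-kQ$ is nonincreasing along trajectories and tends to $0$. Thus $L\ge kQ$ there. For small $s$, it follows that

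$$v(s)=\operatorname{vol}\{L\le s\}\le\operatorname{vol}\{kQ\le s\}=(\kappa^\star/k)^{d/2}v(s).$$

Therefore $k\le\kappa^\star$. □

### A.2 Proof of Lemma 1

We use the bathtub argument (Lieb & Loss, 2001, Theorem 1.14). For $L'\in\mathcal H$,

$$\mathbb E_\pi L'=\int_0^\infty\big(1-\pi\{L'\le s\}\big)\,ds.$$

Order the points of $\{\pi>0\}$ by decreasing $\pi$, breaking ties by increasing $|z|$. Each remaining tie class is a null set. Let $L_0(z)$ be $v^{-1}$ of the volume preceding $z$, and put $L_0=\infty$ where $\pi=0$.

Then $\{L_0\le s\}$ is an initial segment of volume $\min\{v(s),\operatorname{vol}\{\pi>0\}\}$. It has the largest mass among sets of volume at most $v(s)$. So $L_0$ minimizes (3), and comparison with a quadratic head shows that the minimum is finite.

Any other minimizer $L'$ must attain this largest mass for almost every $s$. For $0<s<\sup_DL$, the set $\{L\le s\}$ is a superlevel set of $\pi$, at a positive level, with volume $v(s)$. Up to null sets it is therefore the only set attaining the largest mass. Using a countable dense set of such $s$ gives $L'=L$ almost everywhere on $D$. □

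### A.3 Gluing Lyapunov functions

**Lemma 2.** *(a) Let $U$ be a Lyapunov function on $D$, and let $0<\beta\le\max U$. There is a smooth $g$ with $g(0)=0$, $g'>0$ on $(0,\beta)$ and $g=1$ on $[\beta,\infty)$, such that $g(U)$, extended by $1$, is smooth on $\mathbb R^d$. If $U$ is regular, one can also have $g'(0)>0$.*

*(b) Let $U_1$ be a Lyapunov function on $D$, let $U_2$ be one on any domain, and let $V\subset D$ be a neighborhood of $0$. There is a Lyapunov function on $D$, smooth on $\bar D$, that equals $U_1$ outside $V$ and is a strictly increasing function of $U_2$ near $0$. It can be chosen regular if $U_2$ is regular.*

*(c) If Lyapunov functions $U,U'$ on $D$ agree on $\{U\ge u\}$, so do their rearrangements. If one Lyapunov function is a strictly increasing function of another near $0$, their rearrangements agree near $0$.*

We refer to (b) as *gluing $U_2$ into $U_1$ inside $V$*.

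*Proof.* (a) Take smooth nondecreasing functions $g_n$ that equal $0$ near $0$ and $1$ near $[\beta,\infty)$, with the sets $\{g_n'>0\}$ covering $(0,\beta)$. Each $g_n(U)$ is smooth on $\mathbb R^d$. Let $g=\sum c_ng_n$, where the $c_n>0$ sum to $1$ and decay so fast that $\sum c_ng_n$ and $\sum c_ng_n(U)$ converge in every $C^k$. If $U$ is regular, let $g_1$ instead be linear with positive slope near $0$.

(b) Choose $\beta$ with $\{U_2\le\beta\}\subset V$, and then $\alpha>0$ with $\{U_1\le3\alpha\}\subset\{U_2<\beta\}$. Take a smooth $k$ with $k=0$ on $[0,\alpha]$, $k'>0$ on $(\alpha,\infty)$, and $k(u)=u-2\alpha$ for $u\ge3\alpha$. With $g$ from (a) for $U_2$, set

$$U=k(U_1)+2\alpha\,g(U_2).$$

Outside $\{U_2<\beta\}$ this equals $U_1$. Inside that set, the first term is nonincreasing along the flow, and the second has negative derivative except at $0$. Near $0$ we have $U=2\alpha g(U_2)$. All claims follow.

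(c) Every nonzero point of $\{U<u\}$ lies on a trajectory coming from $\{U=u\}$, so $U'<u$ there. Hence the sublevel sets at heights at least $u$ coincide. For the second claim, sufficiently low sublevel sets lie in any given neighborhood of $0$. □

### A.4 A criterion for stationarity

**Lemma 3.** *Let $\Omega\ni0$ be open and connected, and let $\pi>0$ be smooth and integrable on $\Omega$. Let $G$ be a smooth matrix field with*

$$\operatorname{div}G=b\pi,\qquad \operatorname{sym}G\succ0.$$

*Set $\Sigma=2\operatorname{sym}G/\pi$ and $\mathcal A=\langle b,\nabla\rangle+\frac12\operatorname{Tr}(\Sigma\nabla^2)$. Suppose some smooth $\Phi\ge0$ on $\Omega$ has compact sublevel sets and satisfies $\mathcal A\Phi\le C$. Then $\Sigma$ is a design with stationary density $\pi/\int\pi$.*

*Proof.* Itô's formula for $\Phi$, stopped on leaving its sublevel sets, shows that (1) stays in $\Omega$ for all time. The coefficients are locally Lipschitz, so the solution is unique. For $f\in C_c^\infty(\Omega)$, integration by parts gives

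$$\int(\mathcal Af)\,\pi=\int\langle\nabla f,\operatorname{div}G\rangle+\int\operatorname{Tr}(G\nabla^2f)=0.$$

Echeverría's theorem (Ethier & Kurtz, 1986, Theorem 4.9.17) concerns an operator on a locally compact separable metric space that satisfies the positive maximum principle and whose domain is an algebra dense in $C_0$. It states that a probability measure annihilating the range is the marginal of a stationary solution of the martingale problem. Uniqueness and non-explosion now show that $\pi/\int\pi$ is invariant.

The diffusion is elliptic with smooth coefficients on a connected set, so its transition densities are positive. Doob's theorem (see Kulik & Scheutzow, 2015) states that a Markov chain with an invariant probability and mutually equivalent transition laws converges to it in total variation from every state. Apply it at integer times, and note that the distance to an invariant law is nonincreasing in time. □

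### A.5 Two divergence equations

The first lemma corrects an error that is small pointwise.

**Lemma 4.** *Let $U$ be a regular Lyapunov function on $D$ with maximum $1$. There are $C,p_0$ such that the following holds for every integer $p\ge p_0$. If $f\in C^\infty(\bar D)$ satisfies $\int_Df=0$ and $|f|\le(1-U)^p$, then some $w\in C^\infty(\bar D;\mathbb R^d)$ satisfies*

$$\operatorname{div}w=f,\qquad |w|\le Cp^{-1/2}(1-U)^{p+1}.$$

*Proof.* For $z\ne0$, define

$$g(z)=\int_0^{\sigma(z)}f(\varphi_{-t}z)\det D\varphi_{-t}(z)\,dt.$$

Then $g(\varphi_sz)\det D\varphi_s(z)=\int_{-\sigma(z)}^sf(\varphi_uz)\det D\varphi_u(z)\,du$. Differentiating at $s=0$ gives $\operatorname{div}(gb)=f$.

By regularity, $\dot U\le-c_1U$ for some $c_1>0$. Write $U=U(z)$ for $z\in D\setminus\{0\}$. For $0\le t\le\sigma(z)$,

$$1-U(\varphi_{-t}z)\le1-U-c_1tU\le(1-U)\exp\Big(-\frac{c_1tU}{1-U}\Big).$$

Also $\det D\varphi_{-t}\le e^{\Lambda t}$, where $\Lambda=\sup_D|\operatorname{div}b|$. Let $r=C_1p^{-1/2}$, with $C_1$ so large that $c_1pU\ge2\Lambda$ for $|z|\ge r$. For these $z$, integration gives $|g|\le2(1-U)^{p+1}/(c_1pU)$. Since $|b|\le C|z|$ and $U\asymp|z|^2$,

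$$|gb|\le Cr(1-U)^{p+1}\qquad(|z|\ge r).$$

Let $\chi$ be a smooth cutoff that vanishes on $B_r$, equals $1$ outside $B_{2r}$, and has $|\nabla\chi|\le C/r$. The remainder

$$f_0=f-\operatorname{div}(\chi gb)=(1-\chi)f-g\langle b,\nabla\chi\rangle$$

is smooth, supported in $\bar B_{2r}$, and bounded by $C$. Its integral is zero because $g=0$ on $\partial D$.

Choose $\beta\in C_c^\infty(-3r,3r)$ with integral $1$ and $|\beta|\le C/r$. For $1\le k\le d$, set

$$f_k=\beta(z_1)\cdots\beta(z_k)\int f_0\,dz_1\cdots dz_k,\qquad \tilde w_k=\int_{-\infty}^{z_k}(f_{k-1}-f_k)\,dz_k.$$

Here $f_d=0$, and $f_{k-1}-f_k$ has zero integral in $z_k$. So $\tilde w$ is supported in $[-3r,3r]^d$, with $\operatorname{div}\tilde w=f_0$ and $|\tilde w|\le Cr$. For large $p$, this cube lies in $D$ and $(1-U)^{p+1}\ge c$ on it. Take $w=\chi gb+\tilde w$. □

The second lemma handles an error that is small only in $L^1$. Its solution may be large, but it is positive semidefinite.

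**Lemma 5.** *Fix $r>0$. For every $f\in C_c^\infty(B_r;\mathbb R^d)$, there is a smooth symmetric field $S\succeq0$, supported in $B_{3r}$, with $\sup|\operatorname{div}S-f|\le C_{d,r}\|f\|_{L^1}$.*

*Proof.* Assume $f\neq0$. Choose $n\in C_c^\infty(B_r)$ with $n\ge d|f|$ and $\int n\le2d\|f\|_{L^1}$. A cutoff times $d(|f|^2+\epsilon^2)^{1/2}$ works for small $\epsilon$. For a unit vector $\omega$, put $k_\omega=n+d\langle f,\omega\rangle$, so that $0\le k_\omega\le2n$.

Let $\chi\ge0$ be smooth, equal to $1$ on $[0,r]$ and to $0$ on $[2r,\infty)$. With $d\omega$ the uniform probability on the unit sphere, define

$$S(z)=\iint_{s>0}\chi(s)\,k_\omega(z-s\omega)\,\omega\omega^\top\,ds\,d\omega.$$

This field is smooth, positive semidefinite and supported in $B_{3r}$. Since $\langle\omega,\nabla\rangle$ acts on $k_\omega(z-s\omega)$ as $-\partial_s$, integration by parts gives

$$\operatorname{div}S(z)=\int k_\omega(z)\,\omega\,d\omega+\iint_{s>0}\chi'(s)\,k_\omega(z-s\omega)\,\omega\,ds\,d\omega.$$

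The first term is $f(z)$, because $\int\omega\,d\omega=0$ and $\int\omega\omega^\top d\omega=I/d$. The second involves only $s\in[r,2r]$, so polar coordinates bound it by $C_{d,r}\int n$. □

## B PROOF OF THEOREM 1

Densities in this section are not normalized.

### B.1 Exact realization at every average budget

We start from a wide reference density that is flat on $D$. We then add a term with the level sets of $L$. Mass placed very close to $0$ lowers the budget while contributing little to $b\pi$.

**Reference density.** Let $P\succ0$ solve $J_\infty P+PJ_\infty^\top=-I$. Put $q(y)=y^\top P^{-1}y$ and $E=\{q<1\}$. Since

$$\langle\nabla q,J_\infty y\rangle=-\tfrac14|\nabla q|^2,$$

$q$ is a regular Lyapunov function on $E$ for the drift $J_\infty y$. Fix an integer $p\ge2$ for which Lemma 4 applies to it.

Choose a smooth $\zeta$ on $[0,1]$ that equals $1$ on $[0,\frac12]$, decreases strictly afterwards, and equals $(1-u)^p$ near $u=1$. Define

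$$\pi_0=\zeta(q),\qquad \psi=\int_q^1\zeta(u)\,du,\qquad G_0=-\tfrac12\psi J_\infty P.$$

Then $\operatorname{div}G_0=\pi_0J_\infty y$ and $\operatorname{sym}G_0=\frac14\psi I$. Moreover $\pi_0\asymp(1-q)^p$ and $\psi\asymp(1-q)^{p+1}$.

Fix a smooth nonzero $\vartheta\ge0$ supported in $\{0.6\le q\le0.7\}$, and fix $r$ with $\bar B_{3r}\subset\{q<\frac12\}$. Constants below depend only on these choices. We will choose $\epsilon$ small, then $R$ large, then $N$ large.

**Target density.** Let $b_R(y)=b(Ry)/R$. By Assumption 2, all large $R$ satisfy

$$\sup_E|b_R-J_\infty y|\le\epsilon,\qquad \bar D/R\subset B_r.$$

Take $g$ from Lemma 2(a) for $L$, with $\beta=\max L$. Put $h_0(y)=\epsilon\,(1-g(L(Ry)))$, extended by zero outside $D/R$.

Let $h_1\ge0$ be a smooth nonincreasing function of $L(Ry)$ that is constant near $0$ and has integral $N$. Choose its support inside $D/R$ and so small that $|b_R|\le\epsilon/N$ on it. This is possible because $b_R(0)=0$. For every $u\in[0,1]$, the smooth function $h=h_0+uh_1$ satisfies $\|b_Rh\|_{L^1}\le C\epsilon$. Set

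$$\pi=\pi_0+h+\vartheta\,\langle\lambda,y\rangle.$$

By symmetry $\int\pi_0J_\infty y=0$, so $\int b_R(\pi_0+h)=O(\epsilon)$. The matrix

$$\int\vartheta\,b_Ry^\top=J_\infty\int\vartheta\,yy^\top+O(\epsilon)$$

has a bounded inverse for small $\epsilon$. Hence a unique $\lambda\in\mathbb R^d$ gives $\int b_R\pi=0$. It is continuous in $u$ and satisfies $|\lambda|\le C\epsilon$.

For small $\epsilon$, we have $0<\pi\le1$ on $E\setminus(D/R)$. On $D/R$, the function $\pi$ exceeds $1$ and is strictly decreasing in $L(Ry)$.

**Covariance.** Apply Lemma 5 to $b_Rh$ to obtain $S\succeq0$. The remainder

$$f=b_R\pi-\operatorname{div}(G_0+S)=(b_R-J_\infty y)\pi_0+\vartheta\langle\lambda,y\rangle b_R+(b_Rh-\operatorname{div}S)$$

is smooth on $\bar E$, has integral zero, and satisfies $|f|\le C\epsilon(1-q)^p$. Lemma 4, applied to each component, gives a matrix field $Y$ with $\operatorname{div}Y=f$ and $\|Y\|\le C\epsilon\psi\le\psi/8$. Thus $G=G_0+S+Y$ satisfies

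$$\operatorname{div}G=b_R\pi,\qquad \operatorname{sym}G\succeq\tfrac18\psi I.$$

Let $\hat\Sigma=2\operatorname{sym}G/\pi$. Near $\partial E$ we have $S=0$, $\pi=(1-q)^p$ and $\psi=(1-q)^{p+1}/(p+1)$. Hence $\hat\Sigma\preceq\frac14(1-q)I$ there. For $\Phi=-\log(1-q)$, the generator with drift $b_R$ satisfies

$$(1-q)\mathcal A\Phi=\langle\nabla q,b_R\rangle+\tfrac12\operatorname{Tr}(\hat\Sigma\nabla^2q)+\frac{\nabla q^\top\hat\Sigma\nabla q}{2(1-q)}\le-\tfrac18|\nabla q|^2+C\epsilon+C(1-q).$$

This is negative near $\partial E$, so $\mathcal A\Phi$ is bounded above on $E$. By Lemma 3, $\hat\Sigma$ is a design for $b_R$. Rescaling shows that $\Sigma(z)=R^2\hat\Sigma(z/R)$ is a design for $b$ on $RE$, with stationary density proportional to $\pi(z/R)$. By Lemma 1, it induces $L$ on $D$.

**Budget.** Since $G$ vanishes on $\partial E$, we have $\int\operatorname{Tr}G=-\int\langle y,b_R\rangle\pi$. The same identity holds for $G_0$, with $\pi_0J_\infty y$ in place of $b_R\pi$. Also $\|b_R\pi-\pi_0J_\infty y\|_{L^1}\le C\epsilon$. So the average budget is

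$$R^2\,\frac{-2\int\langle y,b_R\rangle\pi}{\int\pi}=R^2\,\frac{\frac d2\int\psi+O(\epsilon)}{\int\pi_0+uN+O(\epsilon)}.$$

The left side is continuous in $u$. Take $R$ so large that it exceeds $\tau$ at $u=0$. Then take $N$ so large that it is below $\tau$ at $u=1$. Some intermediate $u$ gives budget $\tau$. □

### B.2 Realization with uniformly small noise

We may assume $\delta<m=\max L$. Glue $Q$ into $L/m$ inside $\{L<\delta\}$. This gives a regular Lyapunov function $U$ on $D$ with maximum $1$.

**Linear-gradient form.** We first construct a smooth matrix field $\Gamma$ on $\bar D$ with

$$b=-\Gamma\nabla U,\qquad \operatorname{sym}\Gamma\succ0.$$

Near $0$, write $b=A_1(z)z$ and $\nabla U=A_2(z)z$ with smooth matrices, where $A_1(0)=J$ and $A_2(0)=H=\nabla^2U(0)$. Take $\Gamma=-A_1A_2^{-1}$. Its symmetric part at $0$ is $-\frac12H^{-1}(HJ+J^\top H)H^{-1}\succ0$. Away from $0$, take

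$$\Gamma=\frac{-\dot U\,I+\nabla U\,b^\top-b\,\nabla U^\top}{|\nabla U|^2}.$$

Both requirements are convex in $\Gamma$, so a partition of unity joins the two choices.

**Target density.** Let $p$ be a large integer and $r=p^{-1/2}$, with $B_{2r}\subset\{L<\delta\}$. Constants below do not depend on $p$. Put

$$\pi_0=(1-U)^p,\qquad \psi=\frac{(1-U)^{p+1}}{p+1}.$$

Then $\operatorname{div}(\psi\Gamma)=b\pi_0+\psi\operatorname{div}\Gamma$. Since $\psi\le r^2e^{-c|z|^2/r^2}$ and $\psi=0$ on $\partial D$, integration gives $\int b\pi_0=O(r^{d+2})$.

Glue $L$ into $U$ inside $B_{r^2}$ to obtain a smooth Lyapunov function $\tilde U$. Every nonzero point of this ball lies on a trajectory coming from its boundary, so $\tilde U\le Cr^4$ in the ball. Fix a smooth nonzero $\vartheta\ge0$ supported in $\{1<|y|<2\}$, and set

$$\pi=(1-\tilde U)^p+\vartheta(z/r)\,\langle\lambda,z/r\rangle.$$

Replacing $U$ by $\tilde U$ changes $\int b\pi_0$ by $O(r^{2d+2})$. Also

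$$\int\vartheta(z/r)\,b(z)(z/r)^\top dz=r^{d+1}\Big(J\int\vartheta\,yy^\top dy+O(r)\Big).$$

Hence some $\lambda=O(r)$ gives $\int b\pi=0$.

On the shell $r\le|z|\le2r$, regularity gives $\pi_0\ge c$ and $\dot\pi_0\ge c$. The added term and its derivative along $b$ are both $O(r)$ there. So for large $p$ we have $\pi\asymp\pi_0$ on $D$, and $\dot\pi>0$ on $D\setminus\{0\}$.

It follows that $U'=1-\pi^{1/p}$ is a Lyapunov function on $D$, equal to $\tilde U$ off the shell. By Lemma 2(c), the aligned head $L'=(U')^\sharp$ equals $L$ on $\{L\ge\delta\}$ and near $0$.

**Covariance.** The remainder

$$f=b\pi-\operatorname{div}(\psi\Gamma)=b(\pi-\pi_0)-\psi\operatorname{div}\Gamma$$

is smooth on $\bar D$ and has integral zero. Its first term is $O(r^2)$ on $B_{r^2}$ and on the shell, and vanishes elsewhere. Thus $|f|\le Cr^2(1-U)^p$.

Lemma 4 gives $Y$ with $\operatorname{div}Y=f$ and $\|Y\|\le Cr^3(1-U)^{p+1}\le Cr\psi$. For large $p$, the field $G=\psi\Gamma+Y$ therefore satisfies $\operatorname{div}G=b\pi$ and

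$$0\prec\Sigma:=2\operatorname{sym}G/\pi\preceq Cr^2(1-U)I.$$

For $\Phi=-\log(1-U)$, this bound gives $(1-U)\mathcal A\Phi=\dot U+O(r^2)$, which is negative near $\partial D$. Lemmas 3 and 1 show that $\Sigma$ is a design inducing $L'$. Its peak budget is $O(1/p)$, which is at most $\tau$ for large $p$. □

## C PROOF OF THEOREM 2

**Smooth approximation of the reachable set.** Choose a small ellipsoid $V=\{Q<c\}$ on which $Q$ is a Lyapunov function, with $\bar V\subset K$. For this step, multiply $b$ by a compactly supported cutoff equal to $1$ on an open ball containing $K^+$. This makes the flow complete. The domain we select will lie inside that ball, so the change has no effect on it.

The map $(\omega,s)\mapsto\varphi_s(\omega)$ is a diffeomorphism from $\partial V\times\mathbb R$ onto the basin with $0$ removed. The set $K^+$ is compact and forward invariant, and it contains $\bar V$. In these coordinates it therefore has the form

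$$K^+=\{0\}\cup\{s\ge h(\omega)\},$$

where $h$ is bounded and lower semicontinuous. Such an $h$ is the pointwise limit of a strictly increasing sequence of smooth functions $h_n$. Put

$$D_n=\{0\}\cup\{s>h_n(\omega)\}.$$

The compact sets $\bar D_n$ decrease to $K^+$. Hence they eventually lie in any given neighborhood of $K^+$, and $\operatorname{vol}(\bar D_n\setminus K^+)\to0$. By (7), for large $n$ and all $t\ge0$,

$$\frac{\operatorname{vol}\varphi_t(\bar D_n)}{\operatorname{vol}\varphi_t(K^+)}\le1+C\,\frac{\operatorname{vol}(\bar D_n\setminus K^+)}{\operatorname{vol}K^+}\le(1+\eta)^{d/2}. \tag{8}$$

Fix such an $n$. Let $D=D_n$ and $\sigma=s-h_n(\omega)$. If $K$ is already the closure of the domain of a Lyapunov function, use that domain and its time function $\sigma$ instead. Then $\bar D=K^+$, and the volume ratio equals $1$.

**The optimal head.** The function $U=e^{-\sigma}$, with $U(0)=0$, is a Lyapunov function on $D$, and $\{U\le e^{-t}\}=\varphi_t(\bar D)$. So $L=U^\sharp$ is aligned, and (8) gives

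$$\mathcal E_t(L)\le v^{-1}\big(\operatorname{vol}\varphi_t(\bar D)\big)\le(1+\eta)\mathcal E_t^\star\qquad(t\ge0).$$

Theorem 1(a) and Proposition 1 now prove (a).

For (b), apply Theorem 1(b) with $0<\delta<\mathcal E_T^\star$. The resulting head $L'$ equals $L$ on $\{L\ge\delta\}$ and is below $\delta$ elsewhere in $D$. For $t\le T$ we obtain

$$\mathcal E_t(L')\le\max\{\mathcal E_t(L),\delta\}=\mathcal E_t(L).$$

For large $t$, the set $\varphi_t(K^+)$ lies in the neighborhood of $0$ where $L'=L$.

For (c), glue $Q$ into $L$ inside $\{L<\delta\}$, with the same $\delta$, and rearrange. By Lemma 2(c), the new aligned head equals $L$ on $\{L\ge\delta\}$ and equals $Q^\sharp=\kappa^\star Q$ near $0$. It therefore satisfies (4) for $t\le T$ and has descent coefficient $\kappa^\star$. Either part of Theorem 1, applied to this head with the same $\delta$, preserves both properties. □

## D PROOF OF THEOREM 3

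**Stationary density.** For $z\ne0$, the function $s\mapsto q_s(z)$ increases from $0$ to $\infty$ with positive derivative. Let $\sigma(z)$ solve $q_{\sigma(z)}(z)=1$, and put $\sigma(0)=\infty$. Then $\sigma$ is smooth away from $0$, and

$$\sigma(e^{tJ}z)=\sigma(z)+t. \tag{9}$$

With $w(s)=e^{-(s-\mu)^2}$, define

$$\pi(z)=\int_{-\infty}^{\sigma(z)}w(s)\,ds,\qquad G(z)=-\frac12\int_{-\infty}^{\sigma(z)}(1-q_s(z))\,JP_s\,w(s)\,ds.$$

The second integrand vanishes at $s=\sigma(z)$, and $\nabla q_s=2P_s^{-1}z$. Hence $\operatorname{div}G=\pi Jz$ for $z\neq0$. Since $\operatorname{sym}(-JP_s)=\Sigma_s/2$, the field $2\operatorname{sym}G/\pi$ is positive definite and equals (6).

Both $\pi$ and $G$ are smooth at $0$. Indeed, the corresponding integrals over $\mathbb R$ are polynomials in $z$. Differentiating (9) bounds each derivative of $\sigma$ by $Ce^{C|\sigma|}$. So the integrals over $[\sigma(z),\infty)$, and each of their derivatives, are $O(e^{C\sigma-(\sigma-\mu)^2})$ as $z\to0$, and they tend to zero. The Gaussian weight also makes $\pi$ integrable, with finite second moment.

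**Non-explosion.** Write $\sigma=\sigma(z)$, and let $y=e^{-\sigma J}z\in\partial K$. By (9),

$$\mathcal A\sigma(z)=1+\tfrac12\operatorname{Tr}\big(\tilde\Sigma\,\nabla^2\sigma(y)\big),\qquad \tilde\Sigma=e^{-\sigma J}\Sigma(z)e^{-\sigma J^\top}.$$

Substituting $s=\sigma-u$ in (6) gives

$$\|\tilde\Sigma\|\le\frac{\int_0^\infty Ce^{Cu}\,e^{-u^2-2u(\mu-\sigma)}\,du}{\int_0^\infty e^{-u^2-2u(\mu-\sigma)}\,du}.$$

For $\sigma\le\mu$, the right side is at most its value at $\sigma=\mu$, because reweighting by a decreasing function lowers the mean of an increasing one. So $\mathcal A\sigma$ is bounded outside a compact set. Lemma 3 applies with a smooth $\Phi\ge0$ that equals $-\sigma$ for large $|z|$.

**Budget.** The ellipsoid $\{q_s<1\}$ has volume $e^{s\operatorname{Tr}J}\operatorname{vol}K$, and $1-q_s$ has mean $2/(d+2)$ on it. The average budget is therefore

$$\frac{\operatorname{Tr}\big(e^{\mu J}\bar\Sigma e^{\mu J^\top}\big)}{d+2},\qquad \bar\Sigma=\frac{\int\Sigma_u\,e^{u\operatorname{Tr}J-u^2}du}{\int e^{u\operatorname{Tr}J-u^2}du}\succ0.$$

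This is continuous in $\mu$. It tends to $0$ as $\mu\to\infty$ and to $\infty$ as $\mu\to-\infty$, so it takes the value $\tau$.

**Induced head.** The density $\pi$ is strictly increasing in $\sigma$, and $\{\sigma\ge s\}=e^{sJ}K$. By Lemma 1, the induced head is

$$L(z)=v^{-1}\big(\operatorname{vol}(e^{\sigma(z)J}K)\big)=\mathcal E_0^\star\,e^{-2\bar a\sigma(z)}.$$

Since $K^+=K$, equation (9) proves (a).

**Constant covariances.** A constant $\Sigma$ has stationary covariance $P_\infty$ determined by $JP_\infty+P_\infty J^\top=-\Sigma$. If $P_\infty\succ0$, it induces $L=\frac12z^\top Hz$ with $H\propto P_\infty^{-1}$. Since $K$ contains a ball about $0$,

$$\mathcal E_t(L)\ge c\,\|e^{tJ}\|^2\ge c\,e^{-2at}.$$

Finally, $\mathcal E_t(L)=\mathcal E_t^\star$ holds exactly when $\{L\le\mathcal E_t^\star\}$ contains $e^{tJ}K$. These two ellipsoids have equal volume, so containment means that they coincide. This is equivalent to $P_\infty\propto P_t$. Since $JP_t+P_tJ^\top=-\Sigma_t$ and the Lyapunov equation has a unique solution, it is also equivalent to $\Sigma\propto\Sigma_t$. □
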